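# On learning circuits with independent queries versus weak pseudorandom generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbler and Lindner showed that a membership query learner for Boolean circuits on the uniform distribution can be made non-adaptive. We ask how independent its queries can be made. We show that $m$ queries can be made almost $m^{1-\gamma}$-wise independent for every $\gamma>0$, and that no relativizing proof reaches $m^{1-o(1)}$. For the latter we construct an oracle relative to which circuits have natural proofs and are learnable with membership queries. Relative to the same oracle they are not even weakly learnable from random examples, from quantum examples, or from slightly noisy queries.

## 1 Introduction

For general Boolean circuits, several models of learning have the same power. Köbler and Lindner [17] proved that circuits are learnable with membership queries on the uniform distribution exactly if there is no *weak pseudorandom function generator*, and that non-adaptive queries suffice in this case. Carmosino, Impagliazzo, Kabanets and Kolokolova [8] later obtained learners from natural proofs. Both results use the generator of Nisan and Wigderson [20], so the queries are derived from one short seed and are strongly correlated.

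Since adaptivity can be removed, it is natural to ask how much of this correlation can be removed as well. This quantitative question seems to be new. Its extreme case is a known open problem, because fully independent uniform queries are just random examples. It is not known whether natural proofs yield learning from random examples (see [11], and [12] for a survey). Goldberg and Kabanets [11], building on [15], obtain such learners from the stronger assumption that time-bounded Kolmogorov complexity is easy on average. Similarly, the agnostic learners of [9] require *tolerant* natural proofs.

Earlier negative results do not address this question. Separations between access models for specially designed classes, as in [10], assume one-way functions, and then general circuits are hard in all of these models. The evidence in [16] against removing membership queries concerns restricted circuit classes. The oracles of [23] and [15] make learning hard while zero knowledge is trivial, respectively while NP is easy on average. Those of [22] separate variants of circuit minimization. We know of no earlier oracle separating membership queries from random examples for general circuits.

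Here we determine how much independence relativizing methods can achieve. A short reduction turns any query learner for circuits into one whose $m$ queries are exactly $m^\delta$-wise independent for *some* $\delta>0$. It also gives almost $m^{1-\gamma}$-wise independence for *every* $\gamma>0$. Our main result implies that both statements are optimal. It gives an oracle relative to which every function generator is broken with membership queries, while one generator withstands all exponential-time tests whose query set is *spread*. Roughly, this means that no large fixed set is likely to be queried in full.

As an application, no relativizing proof leads from natural proofs to learning from random examples, to learning from quantum examples, or to agnostic learning. Moreover, the passive generators of Krause and Lucks [18] can exist when those of [17] do not. For random examples the barrier persists even if one can detect every compression of an $N$-bit string by $N^{1-o(1)}$ bits. This is again optimal.

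Our oracle accepts the strings that have a short description, where descriptions may use a hidden random function. It also accepts the strings that *would* have a short description for many choices of that function. This is akin to the separate treatment of heavy queries in [14]. To profit from the oracle, a learner must find a rare string determined by the hidden function. We exclude this by hypercontractivity, following its use for extracting common randomness in [6, 13].

## 2 Preliminaries

Logarithms are to base 2, and distance between distributions means statistical distance. Let $\mathcal B_n$ be the set of functions from $\{0,1\}^n$ to $\{0,1\}$. The letter $F$ denotes a uniformly random element of $\mathcal B_n$. A distribution has min-entropy at least $H$ if no point has probability above $2^{-H}$. Min-entropy and Rényi entropy agree up to a factor of 2.

For $S\subseteq\{0,1\}^n$ let $\chi_S(f)=\prod_{x\in S}(-1)^{f(x)}$. Every $\varphi:\mathcal B_n\to\mathbb R$ has a Fourier expansion $\sum_S\hat\varphi(S)\chi_S$. The hypercontractive inequality [21, Chapter 9] gives $\sum_S2^{-|S|}\hat\varphi(S)^2\le\|\varphi\|_{3/2}^2$. If $\varphi$ has values in $[0,1]$ and mean $\mu$, it follows that
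$$\sum_S 2^{-|S|}\hat\varphi(S)^2\le\mu^{4/3}.\tag{1}$$

### 2.1 Predictability and weak generators

We use the model of [17]. A *predictor* receives $s,n,\epsilon$ and has some form of access to a target $f\in\mathcal B_n$ with a circuit of size $s$. It then loses this access, receives a fresh challenge $X$, and must output $f(X)$ with error at most $\epsilon$. Its running time is polynomial in $s,n,1/\epsilon$. A *weak* predictor needs only error $1/2-1/\mathrm{poly}(s,n)$. Examples and challenge are uniformly distributed unless we say otherwise. A *quantum example* [7] is the state $2^{-n/2}\sum_x|x,f(x)\rangle$.

A *function generator* is a polynomial-time computable map $G:\{0,1\}^{l(n)}\times\{0,1\}^n\to\{0,1\}$. We write $G_w=G(w,\cdot)$. The *worst-case advantage* of a test $T$ is
$$\min_w\ \Pr(T^{G_w}(0^n)=1)-\Pr(T^F(0^n)=1).$$
The generator is *weak pseudorandom* if, for every probabilistic polynomial-time $T$ and every $a$, this is below $n^{-a}$ for infinitely many $n$. A *non-adaptive* test first lists a query set $Q$ and then receives the function values on $Q$. A *passive* test receives only uniform random examples.

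All algorithms are uniform. Relative to an oracle $O$, circuits may contain $O$-gates and size counts wires. All algorithms then have unrestricted access to $O$, in superposition if they are quantum.

**Fact 1** [17, Corollary 1]. *The following are equivalent.*

1. *There is no weak pseudorandom function generator.*
2. *Circuits are predictable with membership queries.*
3. *Circuits are predictable with non-adaptive membership queries.*

The proof uses targets, tests and predictors as black boxes, so Fact 1 holds relative to every oracle.

## 3 Independent queries and spread queries

**Definition 1.** Random points $X_1,\dots,X_m\in\{0,1\}^n$ are *$(k,\eta)$-independent* if any $k$ of them are jointly within distance $\eta$ of uniform.

We begin with the positive result. The map used in its proof is a Feistel construction with a hashing round, as in [19].

**Theorem 1.** *Suppose that circuits are predictable with membership queries. Then each of the following is achieved by a predictor whose only access to the target consists of $m$ non-adaptive queries.*

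1. *For some constant $\delta>0$, the queries are $(\lceil m^\delta\rceil,0)$-independent.*
2. *For any prescribed $0<\gamma<1$, the queries are $(\lceil m^{1-\gamma}\rceil,2^{-n})$-independent.*

*This holds relative to every oracle.*

*Proof.* Let $A$ be the non-adaptive predictor of Fact 1, with random examples replaced by queries to random points. Put $k=s+n+\lceil1/\epsilon\rceil+k_0$ for a large constant $k_0$. Choose a uniform $k\times n$ matrix $M$ over $\mathrm{GF}(2)$. Choose a $k$-wise independent $g:\{0,1\}^k\to\{0,1\}^n$ by truncating the values of a random polynomial of degree less than $k$ over $\mathrm{GF}(2^k)$. Define
$$h(u,v)=v\oplus g(u\oplus Mv),\qquad u\in\{0,1\}^k,\ v\in\{0,1\}^n.$$

The function $f\circ h$ has circuits of size $\mathrm{poly}(k)$. We run $A$ on it with accuracy $\epsilon/2$. After deleting repetitions and adding dummy queries, $A$ asks exactly $q=k^a$ distinct queries $(u_i,v_i)$, where $a$ is a constant. Two of the strings $u_i\oplus Mv_i$ coincide with probability at most $q^22^{-k}\le\epsilon/2$. In that case we query $q$ independent uniform points and give up. Otherwise we query $f$ at the points $h(u_i,v_i)$. For every fixing of $M$ and the coins of $A$, our queries are $(k,0)$-independent.

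Given the challenge $x$, choose a uniform $r\in\{0,1\}^k$ and put $v=x\oplus g(r)$ and $u=r\oplus Mv$. Then $h(u,v)=x$. The map $(x,r)\mapsto(u,v)$ is a bijection, so $(u,v)$ is a fresh uniform challenge for $A$. We output the answer of $A$. The total error is at most $\epsilon$, which proves part 1 with $\delta=1/a$.

For part 2 let $m=\lceil(8q)^{1/\gamma}\rceil$. Place the $q$ queries at random distinct positions among $m$, and fill the other positions with independent uniform points. A fixed set of $K=\lceil m^{1-\gamma}\rceil$ positions receives more than $k$ of the original queries with probability at most $(qK/m)^k\le4^{-k}\le2^{-n}$. For every other placement, the points in these positions are uniform and independent. ∎

The lower bounds use the following variant of the spread condition from combinatorics (cf. [1]).

**Definition 2.** A random set $Q\subseteq\{0,1\}^n$ is *$c$-spread* if
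$$\Pr(S\subseteq Q)\le2^{-|S|^{1/c}}\quad\text{for all }S\text{ with }|S|\ge n^c.$$

The condition becomes weaker as $c$ grows.

**Lemma 1.** *Let $a,c$ be positive integers and let $n$ be sufficiently large.*

1. *Any $m\le2^{H-1}$ independent samples from a distribution of min-entropy at least $H$ form a $1$-spread set.*
2. *A set containing each point independently with probability at most $1-n^{-a}$ is $2a$-spread.*
3. *Any $m\le2^{n-1}$ points that are $(\lceil m^{1/a}\rceil,0)$-independent form an $a$-spread set.*
4. *Any $m\le2^{n/4}$ points that are $(k,\eta)$-independent, where $m/n^a\le k\le m$, form a set within distance $n^a\eta$ of a $2a$-spread set.*
5. *If $Q$ is $c$-spread and the point $X$ is independent of $Q$, then $Q\cup\{X\}$ is $(c+1)$-spread.*

*Proof.* For part 1, a union bound over the positions at which the elements of $S$ appear gives $\Pr(S\subseteq Q)\le(m2^{-H})^{|S|}\le2^{-|S|}$. For part 3 we may assume $|S|\le m$, and we apply the same bound to a subset of $S$ of size $\lceil|S|^{1/a}\rceil$. In part 2 the probability is at most $2^{-|S|/n^a}$, which is at most $2^{-\sqrt{|S|}}$ when $|S|\ge n^{2a}$.

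For part 4, split the positions into $r=\lceil m/k\rceil\le n^a$ blocks of size at most $k$. Each block can be made uniform by changing it with probability at most $\eta$. Let $Q$ be the resulting set. If $S\subseteq Q$, some block contains $u=\lceil|S|/r\rceil$ elements of $S$. The probability of this is at most
$$r\binom{|S|}{u}(k2^{-n})^u\le(er^2k2^{-n})^u\le2^{-|S|/n^a},$$
and we conclude as in part 2. For part 5, condition on $X$ and apply the definition to $S\setminus\{X\}$. ∎

## 4 Guessing a rare string

Suppose that $F$ determines a short list of strings, and that no fixed string is likely to be on the list. We show that partial knowledge of $F$ is of little help in naming a member. The list may depend on $F$ in an arbitrary way. This will allow descriptions to query our oracle recursively.

**Definition 3.** A *$(\sigma,\kappa)$-family* is a finite family of functions $\varphi_y:\mathcal B_n\to[0,1]$ whose means $\mu_y$ satisfy $\mu_y\le2^{-\kappa}$ and $\sum_y\mu_y\le2^\sigma$. A *guess* is a random variable $Y$ that is either an index or $\bot$. Its *value* is $\mathrm E\,\varphi_Y(F)$, where $\varphi_\bot=0$. The guess is *based on $Q$* if it is a function of $V=(Q,R,F|_Q)$, where the pair $(Q,R)$ is independent of $F$.

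For a guess based on $Q$, put $\bar\varphi_y=\mathrm E(\varphi_y(F)\mid V)$. For every $\beta\ge1$,
$$\mathrm E\,\varphi_Y(F)\le\mathrm E\max_y\bar\varphi_y\le\Big(\sum_y\mathrm E\,\bar\varphi_y^{\,\beta}\Big)^{1/\beta}.\tag{2}$$
The three lemmas below hold for every $(\sigma,\kappa)$-family.

**Lemma 2.** *If $Q$ is $c$-spread and $\kappa\ge6n^c$, then a guess based on $Q$ has value at most $2^{(\sigma+1-(\kappa/6)^{1/c})/2}$.*

*Proof.* We have $\bar\varphi_y=\sum_{S\subseteq Q}\hat\varphi_y(S)\chi_S(F)$, and so
$$\mathrm E\,\bar\varphi_y^{\,2}=\sum_S\Pr(S\subseteq Q)\,\hat\varphi_y(S)^2.$$
By (1), the sets with $|S|\le\kappa/6$ contribute at most $2^{\kappa/6}\mu_y^{4/3}\le2^{-\kappa/6}\mu_y$. By spreadness and Parseval's identity, the other sets contribute at most $2^{-(\kappa/6)^{1/c}}\mu_y$. Now sum over $y$ and use (2) with $\beta=2$. ∎

For quantum examples we replace (2) by a weighted Cauchy–Schwarz inequality of the kind used in [3].

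**Lemma 3.** *A guess obtained by measuring at most $2^{n-4}$ quantum examples of $F$ has value at most $2^{(\sigma-\kappa/3)/2}+e^{-2^{n-6}}$.*

*Proof.* A Hadamard gate on the label turns an example of $f$ into $2^{-(n+1)/2}\sum_{x,b}(-1)^{bf(x)}|x,b\rangle$. Let $\omega$ be a list of independent uniform pairs $(x,b)$ whose length is Poisson distributed with mean $2^{n-3}$. Let $S(\omega)$ be the set of all $x$ for which $(x,1)$ occurs an odd number of times. Define
$$|\Psi_f\rangle=\sum_\omega\sqrt{\Pr(\omega)}\,\chi_{S(\omega)}(f)\,|\omega\rangle .$$
Measuring the length of the list leaves that many transformed examples. There are at least $2^{n-4}$ of them, except with probability $e^{-2^{n-6}}$. So it suffices to bound the value of a measurement of $\Psi_F$.

Let $\pi$ be the distribution of $S(\omega)$. It includes each point independently, with a common probability $0<\theta\le1/16$. Grouping terms gives $|\Psi_f\rangle=\sum_S\sqrt{\pi(S)}\chi_S(f)|e_S\rangle$, where the $e_S$ are orthonormal and do not depend on $f$. On their span, a measurement is given by positive semidefinite matrices $M_y$ with $\sum_yM_y\preceq I$. Its value is $\sum_y\mathrm{tr}(M_y\rho_y)$, where $\rho_y=\mathrm E\,\varphi_y(F)|\Psi_F\rangle\langle\Psi_F|$ has entries $\sqrt{\pi(S)\pi(S')}\,\hat\varphi_y(S\triangle S')$.

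Let $\Pi=\mathrm{diag}(\pi)$. By Cauchy–Schwarz for the Frobenius norm, the squared value is at most
$$\sum_y\|\Pi^{1/4}M_y\Pi^{1/4}\|^2\cdot\sum_y\|\Pi^{-1/4}\rho_y\Pi^{-1/4}\|^2 .$$
Since $M_y\preceq I$, the first factor is at most $\sum_y\mathrm{tr}(M_y\Pi)\le1$. For the second factor, note that
$$\sum_S\sqrt{\pi(S)\pi(S\triangle Z)}=\big(2\sqrt{\theta(1-\theta)}\big)^{|Z|}\le2^{-|Z|}.$$
By (1), the second factor is therefore at most
$$\sum_y\sum_Z2^{-|Z|}\hat\varphi_y(Z)^2\le\sum_y\mu_y^{4/3}\le2^{\sigma-\kappa/3}.\qquad∎$$

Both lemmas need $\kappa$ to exceed $\sigma$. For sparse independent samples, $\kappa$ may be smaller than $\sigma$ by a factor of order $n$.

**Lemma 4.** *Let $\beta\ge2$ be an integer, and let $Q$ contain each point independently with probability $2^{-\beta}$. Then a guess based on $Q$ has value at most $2^{(\sigma+\kappa)/\beta-\kappa/2}$.*

*Proof.* We claim that $\|\bar\varphi\|_\beta\le\|\varphi\|_2$ for all $\varphi\ge0$. Since $\bar\varphi$ does not depend on $R$, we may take $V=(Q,F|_Q)$.

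First let the domain of $F$ be a single point. After scaling, $\varphi$ takes the values $1\pm u$ with $|u|\le1$. Then
$$\mathrm E\,\bar\varphi^{\,\beta}=1-2^{-\beta}+2^{-\beta}\,\frac{(1+u)^\beta+(1-u)^\beta}{2}\le1+u^2\le\|\varphi\|_2^\beta .$$

By duality, the claim is equivalent to
$$\mathrm E\,\varphi(F)\psi(V)\le\|\varphi\|_2\,\|\psi\|_{\beta/(\beta-1)}\quad\text{for all }\varphi,\psi\ge0.$$
This extends to any number of points by induction, because the coordinates of $(F,V)$ are independent. Condition on the first coordinate and apply the induction hypothesis to the others. Then apply the one-point case to the two resulting norms, viewed as functions of the first coordinate.

By the claim and (2), the value is at most $(\sum_y\mu_y^{\beta/2})^{1/\beta}\le(2^{\sigma-\kappa(\beta/2-1)})^{1/\beta}$. ∎

## 5 Membership queries versus spread queries

We describe one construction and use it with two choices of parameters. The parameters are an increasing polynomial $L(n)\ge n$ and functions $\sigma(N),\kappa(N),b(N)$, with $\sigma(N)+\kappa(N)\le N-2$ for large $N$.

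Fix an efficient universal oracle machine. A string $y\in\{0,1\}^N$ is *$t$-compressible* relative to an oracle if some program of length less than $\sigma(N)$ prints $y$ within $t$ steps.

**The oracle.** Let $n_1$ be a large power of two, $n_{j+1}=2^{2^{n_j}}$, and $L_j=L(n_j)$. A *$j$-th secret* is a pair $z_j=(w_j,f_j)\in\{0,1\}^{L_j}\times\mathcal B_{n_j}$. A sequence of secrets defines an oracle $O$ as follows.

- An *evaluation query* $0wx$ with $|w|=L_j$ and $|x|=n_j$ is answered by $f_j(x)$ if $w=w_j$.
- A *compression query* $1^t0y$ with $|y|=N$ and $1\le t\le b(N)$ is answered by 1 if $y$ is $t$-compressible relative to $O$ or is $t$-popular.
- In all other cases the answer is 0.

To define popularity, let $j$ be the largest index with $L_j\le t$. Replace $z_j$ by a uniformly random $j$-th secret, keeping the others. Then $y$ is *$t$-popular* if it is $t$-compressible relative to the resulting oracle with probability at least $2^{-\kappa(N)}$. If $t<L_1$, no string is $t$-popular.

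A computation of $t$ steps asks only queries shorter than $1^t0y$. Hence $O$ is well defined by induction on the query length, simultaneously for all sequences of secrets. The same induction shows that the answer to $1^t0y$, and to any query of length at most $t$, depends only on the secrets with $L_j\le t$.

For given $N$ and $t$ there are at most $2^{\sigma(N)}$ compressible strings, and hence at most $2^{\sigma(N)+\kappa(N)}$ popular ones. This proves the following lemma.

**Lemma 5.** *For every sequence of secrets, all large $N$ and all $1\le t\le b(N)$, the test $y\mapsto O(1^t0y)$ accepts all $t$-compressible strings and at most half of $\{0,1\}^N$.*

Our hard generator is $G(w,x)=O(0wx)$, with seed length $L(n)$. Note that $G_{w_j}=f_j$.

**Choosing the secrets.** List the clocked tests under consideration so that each occurs infinitely often. Stage $j$ chooses $z_j$ against the $j$-th test $T$ at length $n=n_j$. Its running time $\tau$ is less than $n_{j+1}$ at all but finitely many of its stages, and we ignore the exceptions. Later secrets therefore do not affect $T$.

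For a candidate $z=(w,f)$, let $O_z$ be the resulting oracle and put
$$\varepsilon(z)=\Pr(T^{O_z,f}(0^n)=1)-\Pr(T^{O_z,F}(0^n)=1).$$
This bounds the worst-case advantage of $T$ for $G$ from above.

We compare $O_z$ with an oracle $O^*$ that is changed in two ways. It answers the evaluation queries of level $j$ by 0, and it answers the compression queries with $t\ge L_j$ by popularity alone. On queries of length at most $\tau$, the oracle $O^*$ does not depend on $z$. So if $O_z$ is replaced by $O^*$, the mean of $\varepsilon(z)$ over a uniform $z$ becomes zero.

Call a query *revealing* if $O_z$ and $O^*$ disagree on it. A revealing query is of one of two kinds:

- an evaluation query containing the correct key $w$;
- a compression query with $L_j\le t\le b(N)$ whose string $y$ is $t$-compressible but not $t$-popular.

Fix such $N$ and $t$. For each $y\in\{0,1\}^N$ that is not $t$-popular, let
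$$\varphi_y(f)=\Pr_w\big(y\text{ is }t\text{-compressible relative to }O_{(w,f)}\big).$$
These functions form a $(\sigma(N),\kappa(N))$-family.

Consider a run of $T$ with $O^*$. Its $i$-th oracle query defines a guess for this family, namely $y$ if the query is $1^t0y$ with $y$ an index, and $\bot$ otherwise. The run is independent of $w$. Suppose that all these guesses have value at most $v$. Then a union bound over $i,N,t$ bounds the expected number of revealing queries, averaged over $z$, by
$$\xi=\tau2^{-L(n)}+\tau^3v.\tag{3}$$

**Theorem 2.** *For every integer $c\ge2$ there is an oracle relative to which the following hold.*

1. *There is no weak pseudorandom function generator.*
2. *Let $T$ be a non-adaptive test running in time $2^{n^c}$. Let $\eta(n)$ be the distance of its query set from the nearest $c$-spread distribution. For infinitely many $n=n_j$, the worst-case advantage of $T$ for $G$ is at most $\eta(n)+2^{-n^c}$.*
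3. *Let $T$ be a quantum test running in time $2^{n^c}$ that receives at most $2^{n-4}$ quantum examples. For infinitely many $n=n_j$, its worst-case advantage for $G$ is at most $2^{-n^c}$.*

*Proof.* Take
$$\sigma(N)=\lfloor N^{1/(2c)}\rfloor,\quad\kappa(N)=\lfloor N/2\rfloor,\quad b(N)=N^2,\quad L(n)=n^{8c^2}.$$

For part 1, consider a function generator with seed length and running time at most $n^a$, and let $N=n^{4ac}$. For large $n$ and every seed, the string of its first $N$ values is printed within $N^2$ steps by a program of length $n^a+O(\log n)<\sigma(N)$. Lemma 5 gives a polynomial-time test with worst-case advantage at least $1/2$.

For the other parts put $\tau=2^{n^c}$. A revealing compression query has $N\ge\sqrt{L(n)}=n^{4c^2}$. For large $n$, the bounds of Lemmas 2 and 3 are then at most $v=2^{-n^{2c}}$. Let $\xi$ be given by (3) with this $v$.

Consider a test as in part 2. Let $Q^*$ be its query set under $O^*$, which is determined by its coins $R$. Let $\eta^*$ be the distance of $Q^*$ from the nearest $c$-spread distribution. Couple $R$ with a $c$-spread set $Q$ so that $\Pr(Q\ne Q^*)=\eta^*$ and $(Q,R)$ is independent of $z$.

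In the run with target $f$, replace all guesses by $\bot$ when $Q\ne Q^*$. They are then based on $Q$. By Lemma 2 and (3), this run asks a revealing query with probability at most $\eta^*+\xi$. The run with the independent target $F$ sees nothing of $f$, so its guesses are based on the empty set. It asks a revealing query with probability at most $\xi$. Runs with $O_z$ and $O^*$ agree until the first revealing query, and hence
$$\mathrm E_z\,\varepsilon(z)\le\eta^*+2\xi .$$

Let $\eta_z$ be the distance of the query set under $O_z$ from the nearest $c$-spread distribution. The set is chosen before the target is read, so with probability at least $1-\xi$ no revealing query precedes it. The triangle inequality gives $\eta^*\le\mathrm E_z\eta_z+\xi$. Thus some $z$ satisfies $\varepsilon(z)\le\eta_z+3\xi$, and we take it as $z_j$. For large $n$ we have $3\xi\le2^{-n^c}$.

For part 3 we use the hybrid bound of [4]. Suppose that a quantum algorithm makes $\tau$ queries, and that measuring its $i$-th query would give an element of a set $B$ with probability $W_i$. Then changing the oracle on $B$ changes its acceptance probability by at most $4\sqrt{\tau\sum_iW_i}$.

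Take $B$ to be the set of revealing queries. By Lemma 3 and (3), we have $\mathrm E_z\sum_iW_i\le\xi$ in the runs with $O^*$, for either target. Jensen's inequality gives $\mathrm E_z\varepsilon(z)\le8\sqrt{\tau\xi}\le2^{-n^c}$ for large $n$. We choose $z_j$ with $\varepsilon(z_j)$ at most this mean. ∎

Lemma 5 also gives a polynomial-time natural property relative to this oracle. For large $\ell$, truth tables of $\ell$-variable oracle circuits of size $2^{\ell/(3c)}$ are $N^2$-compressible, where $N=2^\ell$.

We now turn to the consequences for learning.

**Corollary 1.** *For every positive integer $a$ there is an oracle relative to which circuits are predictable with non-adaptive membership queries, but are not weakly predictable in any of the following models.*

1. *From random examples, on any p-samplable distribution of Rényi entropy $\omega(\log n)$.*
2. *With adaptive membership queries, if at each point the answer is independently and permanently withheld (as in [2]), or flipped, with probability $n^{-a}$.*
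3. *With $m$ non-adaptive queries that are $(\lceil m^{1/a}\rceil,0)$-independent.*
4. *With $m$ non-adaptive queries that are $(k,2^{-n})$-independent, where $k\ge m/n^a$ or $k=m^{1-o(1)}$.*
5. *By a quantum algorithm from quantum examples.*

*Proof.* Use Theorem 2 with $c=2a+1$. The positive statement follows from Fact 1.

The functions $G_w$ have circuits of size $\mathrm{poly}(n)$, so on them a weak predictor runs in time $\mathrm{poly}(n)$. As in [17], we turn it into a test that also obtains the label of the challenge and accepts if the prediction is correct. This test accepts every $G_w$ with probability at least $1/2+1/\mathrm{poly}(n)$.

In the classical models it accepts $F$ with probability at most $1/2+n^{-\omega(1)}$, since the predictor is unlikely to have seen the challenge before. With $m$ quantum examples, flipping $F$ at the challenge gives two states with inner product $(1-2^{-n})^m$. So $F$ is accepted with probability at most $1/2+\sqrt{m2^{-n}}$. In all cases the worst-case advantage is at least $1/\mathrm{poly}(n)$ for all large $n=n_j$.

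It remains to check that Theorem 2 applies. In model 5 the test obtains the labelled challenge by measuring one more example.

In model 2 the test first draws the entire set of withheld points. It then queries all other points together with the challenge, and simulates the adaptive predictor. This takes time $2^{O(n)}$. Flipped answers are simulated by withholding with probability $2n^{-a}$ and substituting fair coins.

In model 4 we have $m\le\mathrm{poly}(n)$, so $k=m^{1-o(1)}$ implies $k\ge m/n^a$ for large $n$. Lemma 1 now shows that in models 1–4 the query set is within distance $n^a2^{-n}$ of a $c$-spread set. Each case contradicts Theorem 2. ∎

Parts 3 and 4 match the two parts of Theorem 1. A relativizing proof can neither make $\delta$ an absolute constant nor let $\gamma$ tend to zero. Part 2 also rules out agnostic learning with membership queries.

Finally we determine how much pseudorandomness follows from hardness against random examples. Let $g:\{0,1\}^{l(n)}\to\{0,1\}^{N(n)}$ be computable in time $\mathrm{poly}(n)$, with $N(n)\ge n$. As in [17], it is a *weak pseudorandom generator* if for every probabilistic polynomial-time test, every $a$ and infinitely many $n$, the advantage on some seed is below $n^{-a}$. Its *stretch* is $N-l$.

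If a function generator $G$ is weak pseudorandom against passive tests, then the map
$$(w,x_1,\dots,x_m)\mapsto\big(x_1,G_w(x_1),\dots,x_m,G_w(x_m)\big)$$
of [5] is a weak pseudorandom generator. Indeed, a test with advantage on every seed retains it on average over the $x_i$. Here $N=m(n+1)$ and the stretch is $m-|w|$. For any $\gamma>0$ this exceeds $N^{1-\gamma}$ when $m$ is a sufficiently large polynomial. No relativizing construction does essentially better.

**Theorem 3.** *Let $\Delta(N)\le N/2$ be any function with $\Delta(N)=N^{1-o(1)}$. There is an oracle relative to which no weak pseudorandom generator has stretch at least $\Delta(N)$, while $G$ is weak pseudorandom against passive tests. In particular, circuits are not weakly predictable from uniform random examples relative to this oracle.*

*Proof.* Take
$$\kappa(N)=\lfloor\Delta(N)/2\rfloor,\quad\sigma(N)=N-\kappa(N)-2,\quad b(N)=2^{N^{1/4}},\quad L(n)=n.$$
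For large $n$, every output of a generator with stretch at least $\Delta(N)$ has a program of length $N-\Delta(N)+O(\log N)<\sigma(N)$. This program runs in time $t=\mathrm{poly}(n)\le b(N)$. So Lemma 5 breaks the generator.

Now consider a stage devoted to a passive test with running time $\tau=n^a$. Let $\beta=\lfloor n/2\rfloor$, and let $Q$ be as in Lemma 4. Except with probability $2^{-\Omega(n)}$, the set $Q$ has at least $\tau$ elements. By symmetry, $\tau$ distinct random elements of $Q$ are within distance $2^{-\Omega(n)}$ of independent uniform points. Up to this error, the guesses of the test are based on $Q$.

A revealing compression query has $(\log n)^4\le N\le n^a$. For large $n$ this gives
$$\kappa(N)\ge N^{1-1/(2a)}\ge\max\{\sqrt N,\ N/\sqrt n\},$$
and hence $(\sigma+\kappa)/\beta\le\kappa/4$. By Lemma 4, each guess has value at most $2^{-\kappa/4}\le2^{-(\log n)^2/4}$. Applying (3) to both runs gives $\mathrm E_z\varepsilon(z)\le n^{-\omega(1)}$. We choose $z_j$ with $\varepsilon(z_j)$ at most this mean. The statement about prediction follows as in Corollary 1. ∎

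Köbler and Lindner asked whether a weak pseudorandom generator can always be turned into a weak pseudorandom function generator. The first $N$ values of the latter give stretch at least $N/2$ for a large polynomial $N$. So the answer is negative relative to the oracle of Theorem 3, even for generators that come from a hard learning problem. For related oracle results on the dependence on the size parameter, see [22].

Our lower bounds follow the conventions of [17]: they concern uniform algorithms and hold for infinitely many input lengths. They make no claim about non-uniform learners, which could receive the key $w_j$ as advice. The unrelativized problem of removing membership queries remains open.
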